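# Debiased Bayesian Semi-supervised Inference with Many Folds or without Nuisance Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised problems, a small labeled sample is accompanied by a large sample of covariates. Sert, Chakrabortty and Bhattacharya (2025a) built a debiased, cross-fitted posterior for the outcome mean and proved a Bernstein–von Mises theorem for it. Their theorem assumes fourth moments, a fixed number $K$ of folds, and a nuisance posterior that contracts around some function. We relax each assumption and leave the procedure unchanged. Second moments are enough. For bounded regression with a Gaussian working likelihood and an arbitrary prior, we determine the exact worst-case order of the total variation error as $K$ grows. Every $K=o(n)$ is allowed when the contraction rate is $o(n^{-1/4})$, or $o(n^{-1/6})$ under correct specification, and both thresholds are sharp. For log-concave priors, any contraction rate suffices. Our main result shows that, for such priors and fixed $K$, contraction can be dropped altogether: the posterior and its center remain asymptotically Normal, with explicit variances. If the working variance is large enough, hierarchical credible intervals then have at least nominal asymptotic coverage, although single-draw intervals can undercover.

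**Keywords:** Bernstein–von Mises theorem; Cross-fitting; Log-concave priors; Posterior contraction; Semi-supervised inference.

## 1 Introduction and overview of contributions

In a semi-supervised (SS) setting, an outcome $Y$ is recorded with its covariates $X$ on $n$ units, and $X$ alone is recorded on $N$ further units. A regression of $Y$ on $X$ lets the unlabeled units sharpen inference on $\theta_0=\mathbb E(Y)$. The usual frequentist method corrects the bias of the fitted regression and uses cross-fitting (Chernozhukov et al., 2018; Zhang and Bradic, 2022; Zrnic and Candès, 2024).

Sert, Chakrabortty and Bhattacharya (2025a), henceforth SCB, gave a Bayesian counterpart called *Bayesian debiased modeling and inference* (BDMI). It uses one draw from a nuisance posterior in each of $K$ folds. A hierarchical variant, h-BDMI, integrates over the draws. Their main result, Theorem 4.2, is a Bernstein–von Mises (BvM) theorem in total variation (TV). It requires fourth moments of the draws, a fixed $K$, and contraction of the nuisance posterior around a non-random function $m^*$.

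We first give a finite-sample version of this theorem under second moments (Theorem 3.1). The remaining results use the fact that the nuisance comes from Bayes' rule. They concern bounded outcomes and regression functions, with a Gaussian working likelihood.

* **Any prior, many folds** (Theorem 3.2). If $\rho$ is the $L_4$ contraction rate and $\beta$ bounds the misspecification, the worst-case TV error has exact order
$$n^{-1/2}+K/n+\rho+\min\{\sqrt K\rho,\ \sqrt n\rho^2(\beta+\rho)\},$$
truncated at one.
* **Log-concave priors, many folds** (Theorem 3.3). The last term disappears, and contraction can be read off from the spread of the nuisance posterior.
* **Log-concave priors, no contraction** (Theorem 3.4, the main result). For fixed $K$, both posteriors and both point estimators are asymptotically Normal even if the nuisance posterior stays diffuse. There is no condition on the dimension, the covariate distribution, or the smoothness of the regression.

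Semi-parametric BvM theorems for corrected posteriors typically rest on nuisance contraction (Breunig et al., 2025; Yiu et al., 2025; Sert et al., 2025b). The work closest to ours is frequentist. For general orthogonal moments, Velez (2026) allows $K=O(\sqrt n)$ under an $o(n^{-1/4})$ nuisance rate, and every $K$ under a further stability assumption. Related stability conditions appear in Bayle et al. (2020), Chen et al. (2022) and Austern and Zhou (2025). We assume no stability and prove matching lower bounds.

For learners that do not converge, Fava (2026) proves a central limit theorem whose variance includes a cross-fold correlation, and estimates this correlation by resampling. That theorem assumes stability and a high-level "locality" condition on certain conditional covariances. Our argument passes through essentially the same covariances, but we *prove* that they concentrate, for every bounded log-concave prior and every bounded outcome. We also show that h-BDMI can absorb the cross-fold term without estimating it.

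Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement (Sections S1–S2).

## 2 The problem setup and preliminary ideas

The data $\mathcal D$ consist of i.i.d. labeled points $Z_i=(Y_i,X_i)\sim P$, $i\le n$, with $X_i\in\mathbb R^p$, and an independent i.i.d. sample $X_{n+1},\dots,X_{n+N}$ from the marginal law of $X$. Write $m_0(X)=\mathbb E(Y\mid X)$.

**Assumption 2.1 (Sampling scheme).** We have $\mathbb EY^2<\infty$ and $c_n:=n/N\le1$. The integer $K$ divides $n$ and $N$, and $2\le K\le n/6$.

The dimension $p$, the law $P$, and all priors may change with $n$.

### 2.1 Preliminaries: Notation and the two posteriors

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$, and let $\|\cdot\|_4$ be the $L_4(P)$ norm. Put $g^\circ=g-\int g\,dP$, and define $\sigma_1^2(m)=\|(Y-m)^\circ\|^2$ and $\sigma_2^2(m)=\|m^\circ\|^2$.

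Split the labeled indices into folds $I_1,\dots,I_K$ of size $b=n/K$, and the unlabeled indices into folds $J_1,\dots,J_K$ of size $b'=N/K$. Let $S_k$ be the labeled sample outside $I_k$, of size $s=n-b$. A *nuisance posterior* is any Markov kernel $S\mapsto\Pi_S$ from samples to functions $m$, with jointly measurable evaluations. We write $\Pi F$ for $\int F(m)\,\Pi(dm)$.

Given $\mathcal D$, draw $\tilde m_k\sim\Pi_{S_k}$ independently, and let $\hat m_k=\Pi_{S_k}m$. Put
$$\hat\theta=\frac1n\sum_k\sum_{i\in I_k}\{Y_i-\tilde m_k(X_i)\}+\frac1N\sum_k\sum_{i\in J_k}\tilde m_k(X_i).$$
Define $\hat\theta_h$ and $\hat\theta^*$ in the same way, with $\tilde m_k$ replaced by $\hat m_k$ and by a non-random $m^*\in L_2(P)$, respectively.

Let $\hat\sigma_{1k}^2$ be the sample variance of $Y_i-\tilde m_k(X_i)$ over $I_k$, and $\hat\sigma_{2k}^2$ that of $\tilde m_k(X_i)$ over $J_k$. The BDMI posterior $\Pi_\theta$ is the law of the average of $K$ independent fold-wise variables, each a sum of two scaled and shifted $t$ variables (SCB, Section 3.3). Equivalently, it is the law, given the data and the draws, of
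$$\theta=\hat\theta+\sqrt{V/n}\;\xi,\qquad V=\frac1K\sum_k\big(G_k\hat\sigma_{1k}^2+c_nG_k'\hat\sigma_{2k}^2\big).\tag{1}$$
Here $\xi\sim\mathcal N(0,1)$, $G_k\sim(b-1)/\chi^2_{b-1}$ and $G'_k\sim(b'-1)/\chi^2_{b'-1}$ are independent. Formula (1) also defines $\Pi_\theta$ when a sample variance vanishes. The cross-fitted h-BDMI posterior $\Pi_\theta^h$ is the law of (1) given $\mathcal D$ alone.

The limit in SCB's theorem is
$$\mathcal N^*=\mathcal N(\hat\theta^*,\sigma^2/n),\qquad \sigma^2=\sigma_1^2(m^*)+c_n\sigma_2^2(m^*)>0.$$

### 2.2 Three features of the nuisance posterior

Our results depend on the *error*, the *spread* and the *cross-fold covariance*:
$$r^2=\mathbb E\|(\tilde m_1-m^*)^\circ\|^2,\qquad v=\mathbb E\|(\tilde m_1-\hat m_1)^\circ\|^2,$$
$$\kappa=\frac1n\sum_{k\ne k'}\ \sum_{i\in I_k,\,j\in I_{k'}}\mathbb E\{\tilde m_k^\circ(X_i)\,\tilde m_{k'}^\circ(X_j)\}.$$
Always $v\le r^2$. The covariance $\kappa$ arises because each fold helps train the regressions used on the others.

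## 3 Theoretical properties of BDMI and h-BDMI

### 3.1 A finite-sample bound under second moments

Put $\varepsilon_1=(Y-m^*)^\circ/\sigma$, $\varepsilon_2=\sqrt{c_n}\,(m^*)^\circ/\sigma$, and
$$\zeta_n^2=\sum_{j=1}^2\mathbb E\{\varepsilon_j^2\min(1,\varepsilon_j^2/n)\}.$$

**Theorem 3.1.** *Under Assumption 2.1, any nuisance posterior with $r<\infty$ satisfies $|\kappa|\le Kr^2$ and, for a universal constant $C$,*
$$\mathbb E\|\Pi^h_\theta-\mathcal N^*\|_{\rm TV}\ \le\ \mathbb E\|\Pi_\theta-\mathcal N^*\|_{\rm TV}\ \le\ C\Big\{\zeta_n+\frac Kn+\frac{r+\sqrt{|\kappa|}}{\sigma}\Big\}.$$

**Corollary 3.1.** *For any nuisance posterior and any $a_n\ge0$, both expected distances are at most*
$$C\{\zeta_n+K/n+\sqrt K a_n/\sigma\}+K\,\mathbb P(\|\tilde m_1-m^*\|>a_n).$$

**Remark 3.1 (Comparison with SCB).** We have $\zeta_n\to0$ whenever the $\varepsilon_j^2$ are uniformly integrable. This is automatic for fixed $P$ and $m^*$, with $\sigma$ bounded away from zero as in SCB's proof. It also holds under their assumptions when $P$ varies, since $Y-m^*$ and $m^*$ are then within $o(1)$ in $L_2$ of functions with bounded fourth moments. Thus Corollary 3.1 contains their Theorem 4.2. It also shows that h-BDMI does not need the stronger Bayes risk condition they impose on it.

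### 3.2 Many folds: Sharp rates for Bayesian nuisance posteriors

**Assumption 3.1 (Bounded Bayesian regression).** For constants $B,\varsigma>0$, we have $|Y|\le B$ and
$$\Pi_S(dm)\ \propto\ \exp\Big[-\sum_{(y,x)\in S}\frac{\{y-m(x)\}^2}{2\varsigma^2}\Big]\,\pi(dm),$$
where $\pi$ is a probability measure on functions bounded by $B$. Any reference function $m^*$ is also bounded by $B$.

**Assumption 3.2 (Log-concavity).** Under $\pi$, the vector $(m(x_1),\dots,m(x_j))$ has a log-concave, possibly degenerate, law for every finite set of points.

**Remark 3.2 (Discussion of the assumptions).** The likelihood is a working model and need not be correct. Assumption 3.2 holds for Gaussian process, ridge and Laplace priors conditioned on $\sup|m|\le B$. It is preserved under convex shape constraints such as monotonicity.

For $\rho,\beta\in[0,1]$, consider the conditions
$$\mathbb E\|\tilde m_1-m^*\|_4^6\le\rho^6,\qquad |m_0-m^*|\le\beta,\tag{2}$$
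and put
$$\epsilon_n=n^{-1/2}+K/n+\rho+\min\{\sqrt K\rho,\ \sqrt n\rho^2(\beta+\rho)\}.$$

**Theorem 3.2 (Arbitrary priors).** *Let Assumptions 2.1 and 3.1 hold.*

*(i) Under (2), $\mathbb E\|\Pi_\theta-\mathcal N^*\|_{\rm TV}\le C\epsilon_n$, and likewise for $\Pi^h_\theta$. The constant depends only on $B$, $\varsigma$ and a lower bound for $\sigma$.*

*(ii) Take $B=\varsigma=1$. There are universal constants $c,n_0>0$ such that, for all $n\ge n_0$ and all $N,K,\rho,\beta$, some $(P,\pi,m^*)$ satisfies (2), $\sigma^2\ge1/2$, and*
$$\mathbb E\|\Pi_\theta-\mathcal N^*\|_{\rm TV}\ge c\min(1,\epsilon_n).$$

For $\beta=1$, the BvM theorem for BDMI therefore holds uniformly over this class if and only if $K=o(n)$ and $\min(K\rho^2,n\rho^4)\to0$. For $\beta=0$, the second condition becomes $\min(K\rho^2,n\rho^6)\to0$. Log-concavity removes both thresholds. Define
$$\chi=(4B^2/\varsigma^2)\exp(4B^2/\varsigma^2).$$

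**Theorem 3.3 (Log-concave priors).** *Under Assumptions 2.1, 3.1 and 3.2, we have $|\kappa|\le\chi v$. With $C$ as in Theorem 3.2(i),*
$$\mathbb E\|\Pi_\theta-\mathcal N^*\|_{\rm TV}\le C(n^{-1/2}+K/n+r),$$
*and likewise for $\Pi_\theta^h$. For the choice $m^*=\mathbb E\tilde m_1$, we have $v\le r^2\le(1+\chi)v$.*

### 3.3 Inference without nuisance contraction

By Theorem 3.3, contraction up to additive constants is equivalent to $v\to0$. We now allow $v$ to stay of order one. Put
$$\omega^2=\mathbb E\sigma_1^2(\tilde m_1)+c_n\mathbb E\sigma_2^2(\tilde m_1),\qquad \bar v=(1+c_n)v.$$
Note that $\omega^2\ge\mathbb E\operatorname{Var}(Y\mid X)$.

**Theorem 3.4 (Main result).** *Let Assumptions 2.1, 3.1 and 3.2 hold with $K,B,\varsigma$ fixed, and suppose $\liminf\omega^2>0$. As $n\to\infty$, the following hold.*

*(i) In probability,*
$$\big\|\Pi_\theta-\mathcal N(\hat\theta,\ \omega^2/n)\big\|_{\rm TV}\to0,\qquad \big\|\Pi^h_\theta-\mathcal N(\hat\theta_h,\ (\omega^2+\bar v)/n)\big\|_{\rm TV}\to0.$$

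*(ii) The Lévy distance between the law of $\sqrt n(\hat\theta-\theta_0)$ and $\mathcal N(0,\omega^2+\kappa)$ tends to zero. So does the distance between the law of $\sqrt n(\hat\theta_h-\theta_0)$ and $\mathcal N(0,\omega^2-\bar v+\kappa)$.*

**Corollary 3.2 (Coverage).** *In the setting of Theorem 3.4, consider equal-tailed credible intervals of level $1-\alpha\in(0,1)$.*

*(i) The coverage of BDMI tends to $1-\alpha$ if and only if $\kappa\to0$.*

*(ii) If $\varsigma\ge3B$, the coverage of h-BDMI has limit inferior at least $1-\alpha$. It tends to $1-\alpha$ if and only if $v\to0$.*

**Remark 3.3 (A single draw can undercover).** Let $K=2$, let $X$ be uniform on $n$ cells, and let $Y\equiv1$. Give the values of $m$ independent uniform priors on $[-1,1]$. The posterior mean $\phi(j)$ in a cell with $j$ observations is strictly increasing in $j$. The kernel (S.1) below equals $\{\phi(j_x+1)-\phi(j_x)\}(1\{x=x'\}-1/n)$, where $j_x$ is the training count of cell $x$. The two kernels in Lemma S1 are independent here, so
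$$\kappa\to\tfrac12\big[\mathbb E\{\phi(J+1)-\phi(J)\}\big]^2>0,\qquad J\sim{\rm Poisson}(1/2).$$
Empty cells keep $\omega^2\ge v$ away from zero. Hence BDMI undercovers for every $\varsigma$, while h-BDMI is conservative for $\varsigma\ge3$. The two procedures are equivalent under contraction, but not without it.

**Remark 3.4 (Proof techniques).** The formula for $\kappa$ uses the double centering argument of the stability literature cited above. Deleting an observation by reweighting the posterior is classical (Gelfand et al., 1992). The lower bound adapts the random energy model of Derrida (1981). The Normal approximation follows the approach of Chatterjee (2008) and Fava (2026). Its key new input is Lemma S3: even when the posterior covariance of $m$ has trace of order one, its largest eigenvalue in $L_2(P)$ is $O_{\mathbb P}(n^{-2/3})$.

## 4 Concluding discussions

SCB reported mild overcoverage of h-BDMI in simulations. Theorem 3.4 gives a mechanism for this: on the $\sqrt n$ scale, the posterior variance exceeds the sampling variance by $2\bar v-\kappa$. The same excess protects coverage when contraction fails.

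Theorems 3.2–3.4 need boundedness and a fixed working variance, so they do not cover the unbounded Gaussian designs of those simulations. Theorem 3.4 keeps $K$ fixed, and we have not optimized the condition $\varsigma\ge3B$. We leave these extensions open.

# Supplement

## S1 Proofs of the main results

We write $\lesssim$ for inequality up to a constant depending on $B$ and $\varsigma$, and also on $K$ where $K$ is stated to be fixed. Kernels on $L_2(P)$ are identified with operators, with norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_l\mathbb E(F-F_l)^2$, where $F_l$ is any variable that does not depend on $Z_l$.

### S1.1 Preliminaries

Under Assumption 3.1, take an i.i.d. sample $S$ and write $\Pi=\Pi_S$. For $z=(y,x)$, define
$$e_m(z)=e^{-\{y-m(x)\}^2/(2\varsigma^2)},\qquad q=\Pi e_m,\qquad \nu=e_m-q,\qquad \mu=m^\circ-\Pi m^\circ.$$
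Adding a point $z$ changes the centered posterior mean at $x'$ by
$$H_S(z,z'):=(\Pi_{S\cup z}-\Pi_S)\,m^\circ(x')=\Pi\{\nu(z)\mu(x')\}/q(z).\tag{S.1}$$
Let $S\setminus l$ denote $S$ with $Z_l$ deleted, and put
$$1+h_l=\frac{d\Pi_{S\setminus l}}{d\Pi_S}=\frac{e_m(Z_l)^{-1}}{\Pi\{e_m(Z_l)^{-1}\}},\qquad u_l=\Pi(h_l\mu),\qquad t_l=\Pi(h_l\nu),\qquad \delta_l=H_{S\setminus l}-H_S.$$
Deleting $Z_l$ thus adds $u_l$ to $\Pi m^\circ$ and $t_l$ to $q$. Both $q$ and $1+h_l$ are bounded above and away from zero. Hence, if $\Sigma$ and $\Sigma_l$ are the covariance operators of an $L_2(P)$-valued function of $m$ under $\Pi_S$ and $\Pi_{S\setminus l}$, then
$$C^{-1}\Sigma\preceq\Sigma_l\preceq C\Sigma.\tag{S.2}$$

The following lemmas are proved in Section S2. Lemmas S2–S4 also use Assumption 3.2.

**Lemma S1 (Cross-fold covariance).** *Fix $i\in I_1$ and $j\in I_2$. Put $H=H_{S_2\setminus i}$, $H'=H_{S_1\setminus j}$ and $\Xi=\iint H(z,z')H'(z',z)\,dP(z)\,dP(z')$. Then $\kappa=s\,\mathbb E\Xi$.*

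**Lemma S2 (Effects of deletion).** *For each $Z_l\in S$, let $g_l$ be a smooth function of $m(X_l)$ that is $L$-Lipschitz on $[-B,B]$, with $\Pi g_l=0$. Let $F$ be a bounded, Hilbert-valued function of $m$. Both may depend on the data. Then*
$$\sum_l\|\Pi(g_lF)\|^2\le\varsigma^2L^2\,\Pi\|F-\Pi F\|^2.\tag{S.3}$$
*For $g_l=h_l$, one may take $\varsigma^2L^2=\chi$. Moreover, $\mathbb E\sum_l\|\delta_l\|_{\rm HS}^2\lesssim1/|S|$.*

**Lemma S3 (Posterior spectrum).** *Let $\Sigma$ be the covariance operator of $m$, or of $e_m$, under $\Pi_S$. For every integer $d\ge1$,*
$$\mathbb E(\operatorname{tr}\Sigma^2)^d\le C_d|S|^{-d},\qquad \mathbb E(\operatorname{tr}\Sigma^3)^d\le C_d|S|^{-2d}.$$

**Lemma S4 (Concentration).** *Let $K$ be fixed. With $H$ as in Lemma S1, put $f(z)=y-\theta_0-\hat m_1^\circ(x)$ and $U=\sum_{j\in I_2}H(\cdot,Z_j)$. Then $\mathbb E\|U\|^2\lesssim1$ and $\mathbb E\langle f,U\rangle=-b\,\mathbb E\Xi$. The variances of*
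$$\langle f,U\rangle,\qquad \|(\tilde m_1-\hat m_1)^\circ\|^2,\qquad \sigma_a^2(\tilde m_1),\qquad\sigma_a^2(\hat m_1)\qquad(a=1,2)$$
*all tend to zero.*

### S1.2 Proof of Theorem 3.1 and Corollary 3.1

Since $\Pi^h_\theta=\mathbb E(\Pi_\theta\mid\mathcal D)$, the first inequality follows from convexity. Rescale so that $\sigma=1$. Comparing densities gives $\|\mathcal N(a,t^2)-\mathcal N(0,1)\|_{\rm TV}\le|a|+|t-1|$ for $t\ge0$. By (1),
$$\mathbb E\|\Pi_\theta-\mathcal N^*\|_{\rm TV}\le\sqrt n\,\mathbb E|\hat\theta-\hat\theta^*|+\mathbb E|\sqrt V-1|.$$

*The center.* Put $\Delta_k=(\tilde m_k-m^*)^\circ$ and $A_k=\sum_{i\in I_k}\Delta_k(X_i)$. The population means cancel, so
$$\hat\theta-\hat\theta^*=-\frac1n\sum_kA_k+\frac1N\sum_k\sum_{i\in J_k}\Delta_k(X_i).$$
We have $\mathbb EA_k^2=br^2$. Each term from fold $k$ has mean zero given $S_k$, so the terms involving $m^*$ drop out of the cross products. Thus $\sum_{k\ne k'}\mathbb E(A_kA_{k'})=n\kappa$, and Cauchy–Schwarz gives $|\kappa|\le Kr^2$. The unlabeled terms are independent and centered given the labeled data and the draws. Therefore
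$$n\,\mathbb E(\hat\theta-\hat\theta^*)^2=(1+c_n)r^2+\kappa.$$

*The scale.* For fixed $G_k,G_k'$, the quantity $\sqrt V$ is a seminorm of the vector with entries $\varepsilon_1(Z_i)-\Delta_k(X_i)$ for $i\in I_k$ and $\varepsilon_2(X_i)+\sqrt{c_n}\Delta_k(X_i)$ for $i\in J_k$. Since $b\ge6$, a vector independent of the $G$'s whose entries have second moments at most $a^2$ has expected squared seminorm at most $4a^2$.

Let $V'$ result from removing the $\Delta_k$ and replacing $\varepsilon_j$ by $\varepsilon_j'=\varepsilon_j1\{\varepsilon_j^2\le n\}$. The triangle inequality gives $\mathbb E|\sqrt V-\sqrt{V'}|\le2(r+\zeta_n)$.

Now $0\le1-\sum_j\operatorname{Var}\varepsilon_j'\le2\zeta_n^2$ and $\mathbb EG_k=1+2/(b-3)$, so $|\mathbb EV'-1|\le2\zeta_n^2+4/b$. Also $\operatorname{Var}G_k\le C/b$, and a sample variance of $b$ i.i.d. variables has variance at most their fourth central moment divided by $b$. By independence across folds,
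$$\operatorname{Var}V'\le Cn^{-1}\sum_j\mathbb E(\varepsilon_j')^4\le C\zeta_n^2.\tag{S.4}$$
Since $|\sqrt{V'}-1|\le|V'-1|$ and $\zeta_n\le1$, the theorem follows.

For the corollary, replace a draw by $m^*$ whenever $\|\tilde m_k-m^*\|>a_n$. The modified kernel has $r\le a_n$. A union bound controls the probability that any draw changes, and convexity again handles $\Pi_\theta^h$. ∎

### S1.3 Proof of Theorem 3.2(i)

Boundedness gives $\zeta_n\lesssim1/(\sigma\sqrt n)$, and $r\le\rho$. By Theorem 3.1, it suffices to show $|\kappa|\lesssim n\rho^4(\beta+\rho)^2$.

In the integral defining $\Xi$, the variable $y$ appears only in $H$, and $y'$ appears only in $H'$. Integrate them out first, and put $\bar H(x,x')=\int H((y,x),z')\,P(dy\mid x)$. Since $H$ and $H'$ have the same law, $|\mathbb E\Xi|\le\mathbb E\|\bar H\|_{\rm HS}^2$.

Let $\Pi=\Pi_{S_2\setminus i}$ and $\Delta=m-m^*$. Uniformly in $z$ and $m$, we have $e_m/e_{m^*}=1+\varsigma^{-2}(y-m^*)\Delta+O(\Delta^2)$. Dividing by the $\Pi$-average of this ratio, which is bounded below, gives
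$$\nu/q=\varsigma^{-2}(y-m^*)(\Delta-\Pi\Delta)+O(\Delta^2+\Pi\Delta^2).$$
Let $\psi(x)$ be the integral of $\nu/q$ against $P(dy\mid x)$. Then $\Pi\psi=0$ and $|\psi|\lesssim\beta|\Delta-\Pi\Delta|+\Delta^2+\Pi\Delta^2$. Also $\bar H(x,x')=\Pi\{\psi(x)\Delta^\circ(x')\}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\|\bar H\|_{\rm HS}^2\le\Pi\|\psi\|^2\;\Pi\|\Delta\|^2\lesssim\beta^2\,\Pi\|\Delta\|_4^4+\Pi\|\Delta\|_4^6.$$
Since $d\Pi/d\Pi_{S_2}$ is bounded, the expectation of the right side is $\lesssim\beta^2\rho^4+\rho^6$. Lemma S1 completes the proof. ∎

### S1.4 Proof of Theorem 3.2(ii)

It suffices to obtain each term of $\epsilon_n$ from some example. In all our examples $m^*=0$ and $1/2\le\sigma^2\le1$.

**Step 1: The terms $n^{-1/2}+K/n$.** Let $Y$ be uniform on $\{-1,0,1\}$ and independent of $X$, and let $\pi$ be the point mass at $0$. Put $u=V/\sigma^2$ and $\bar u=\mathbb Eu=(b-1)/(b-3)$. The test function $\cos\{\sqrt n(\theta-\hat\theta^*)/\sigma\}$ shows that twice the TV distance is at least $|\mathbb E(e^{-u/2}\mid\mathcal D)-e^{-1/2}|$.

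By Taylor's formula and (S.4), the expression inside the absolute value equals
$$(e^{-\bar u/2}-e^{-1/2})-\tfrac12\bar ue^{-\bar u/2}(\bar S-1),\qquad \bar S=\frac1{K\sigma^2}\sum_k\hat\sigma^2_{1k},$$
up to an $L_1$ error of order $1/n$. The first term has size at least $c/b$, and the second is centered. Averaging over the signs of the $Y_i$ turns $\bar S$ into $\sum_iY_i^2/(n\sigma^2)$, so $\mathbb E|\bar S-1|\ge cn^{-1/2}$. For a constant $a$ and a centered variable $W$, we have $\mathbb E|a+W|\ge\max(|a|,\mathbb E|W|/2)$. This gives the bound $c(n^{-1/2}+K/n)$ for large $n$.

**Step 2: A family of priors, and the term $\rho$.** Let $X=(x_0,\dots,x_M)$. Take $x_0$ to be Bernoulli$(1/2)$ and $x_1,\dots,x_M,\xi_0$ to be uniform signs, all independent. For $a=\rho/2$, $a'\in[0,a]$ and $\beta'\in[0,\beta]$, set
$$Y=\beta'x_0+(1-x_0)\xi_0,\qquad m_{(j)}(X)=x_0(ax_j-a').$$
Let $\pi$ be uniform on $m_{(1)},\dots,m_{(M)}$. Then (2) holds. Put $R_{jk}=\sum_{i\in I_k}x_{i0}x_{ij}$ and $R_j=\sum_kR_{jk}$. Expanding the squares gives
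$$\Pi_{S_k}(j)\propto\exp\{\eta(R_j-R_{jk})\},\qquad\eta=a(\beta'+a').$$
Since $\Pi_\theta$ is symmetric about $\hat\theta$, a half-line with endpoint $\hat\theta$ shows that
$$\|\Pi_\theta-\mathcal N^*\|_{\rm TV}\ge c\min(1,\sqrt n|\hat\theta-\hat\theta^*|).\tag{S.5}$$

First take $a'=\beta'=0$. The draws are then independent of the data. Given the draws, $\hat\theta-\hat\theta^*$ is a sum of independent symmetric variables, with variance at least $a^2/(2n)$ and bounded kurtosis. The Paley–Zygmund inequality and (S.5) give the bound $c\rho$.

Next choose $a',\beta'$ so that $\eta=\min\{a(\beta+a),b^{-1/2}\}$, and put $D=n\eta^2\le K$. The last term of $\epsilon_n$ is at most $8a\sqrt D$. By the bound just proved, we may assume that $D$, and hence $K$, exceeds any given universal constant. Put $\bar R=\sum_k\sum_j\Pi_{S_k}(j)R_{jk}$. Then
$$\hat\theta-\hat\theta^*=-a\bar R/n+{\rm Rem},\qquad\mathbb E\,{\rm Rem}^2\le Ca^2/n.$$
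Indeed, the remainder has three parts: the noise of the conditionally independent draws, the term $(a'/n)\sum_{i\le n}(x_{i0}-1/2)$, and the centered unlabeled average. By (S.5) and Chebyshev's inequality, it remains to prove that, for large $D$,
$$\mathbb P(\bar R\ge cn\eta)\ge1/144.\tag{S.6}$$

**Step 3: One atom dominates.** Condition on all the $x_{i0}$, on the event $n':=\sum_{i\le n}x_{i0}\ge n/2$. This event has probability at least $1/2$. The $R_j$ are now i.i.d. simple random walks of $n'$ steps. Let $p(u)$ be their mass function and $\bar F(u)=\mathbb P(R_1\ge u)$.

Let $A$ be a large constant, chosen in Step 4. Take an even integer $d\in[A/\eta,2A/\eta]$ and put $Q=n/d^2\ge D/(4A^2)$, which we may assume is large. On the support, for $u+2\le dQ/4$,
$$\frac{p(u+2)}{p(u)}=\frac{n'-u}{n'+u+2}\ge1-\frac1d.$$
Hence $p(u+d)\ge p(u)/2$ when $u+d\le dQ/4$, and so
$$\bar F(u)\le3\bar F(u+d)\qquad\text{whenever }u+2d\le dQ/4.\tag{S.7}$$

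Take $M=\lfloor e^{Q/50}\rfloor$, and let $t$ be the largest multiple of $d$ with $M\bar F(t)\ge1$. Hoeffding's inequality gives $t\le dQ/5$, so (S.7) applies to all $u\le t+d$. Since $\bar F(0)\ge1/2$ and $M\bar F(t+d)<1$, iterating (S.7) gives, for large $Q$,
$$t\ge\frac{dQ}{60}\ge\frac{n\eta}{120A},\qquad M\bar F(t+2d)\ge\frac19,\qquad M\bar F(t-ld)\le3^{l+1}\quad(l\ge0).$$
For large $A$, the last bound implies
$$\mathbb E\sum_j1\{R_j<t+d\}\,e^{\eta(R_j-t-d)/4}\le\sum_{l\ge0}3^{l+1}e^{-lA/4}\le6.$$

Fix an index. With probability at least $1/e-1/10\ge1/4$, all the other walks end below $t+d$ and contribute at most $60$ to this sum. Independently, the chosen walk ends at or above $t+2d$ with probability at least $1/(9M)$. These events are disjoint for different indices. So, with probability at least $1/36$, some index, relabeled as $1$, satisfies
$$R_1\ge\frac{n\eta}{120A},\qquad g_j:=R_1-R_j>0\ \ (j\ne1),\qquad\sum_{j\ne1}e^{-\eta g_j/4}\le60e^{-A/4}.\tag{S.8}$$

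**Step 4: Holding out folds removes little of $R_1$.** Condition further on totals $(R_j)$ satisfying (S.8). Put $W_{jk}=R_{1k}-R_{jk}$, and define probability weights $w_{k,u}(j)\propto\exp(-\eta g_j+uW_{jk})$ for $0\le u\le\eta$, with $g_1=0$. Then
$$R_1-\bar R=\sum_k\sum_jw_{k,\eta}(j)W_{jk},\qquad w_{k,u}(j)\le e^{-\eta g_j+u|W_{jk}|}.$$
The derivative in $u$ of $\sum_jw_{k,u}(j)W_{jk}$ is a variance, so it lies between $0$ and $\sum_jw_{k,u}(j)W_{jk}^2$. The weights $w_{k,0}$ do not depend on $k$, and $\sum_kW_{jk}=g_j$. Integrating in $u$ gives
$$0\le R_1-\bar R\le\sum_{j\ne1}e^{-\eta g_j}\Big(g_j+\eta\sum_kW_{jk}^2e^{\eta|W_{jk}|}\Big).$$

Given the totals, the steps of each walk are in uniformly random order. So $W_{jk}$ has mean in $[0,2g_j/K]$. By Hoeffding's (1963) comparison with sampling with replacement, it is sub-Gaussian about this mean with variance proxy $2b$. Since $\eta^2b\le1$ and $K\ge4$,
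$$\mathbb E\big(W_{jk}^2e^{\eta|W_{jk}|}\big)\le C(b+g_j^2/K^2)\,e^{\eta g_j/2}.$$
Using $\eta^{-2}\le n$ and (S.8), the conditional mean of $R_1-\bar R$ is at most $Cn\eta e^{-A/4}$, with $C$ universal. Choose $A$ so that this is at most $n\eta/(480A)$. Markov's inequality then gives $\bar R\ge n\eta/(240A)$ with conditional probability at least $1/2$. This proves (S.6). ∎

### S1.5 Proof of Theorem 3.3

For the sample $S_2$, we have $H(Z_i,\cdot)=-u_i$. By exchangeability and (S.3),
$$s\,\mathbb E\|H\|_{\rm HS}^2=\mathbb E\sum_l\|u_l\|^2\le\chi v.\tag{S.9}$$
Lemma S1 and Cauchy–Schwarz give $|\kappa|\le\chi v\le\chi r^2$, and Theorem 3.1 gives the TV bound. If $m^*=\mathbb E\tilde m_1$, then $r^2=v+\mathbb E\|\hat m_1^\circ-\mathbb E\hat m_1^\circ\|^2$. By Efron–Stein and (S.9), the last term is at most $\chi v$. ∎

### S1.6 Proof of Theorem 3.4 and Corollary 3.2

The quantities $c_n$, $v$, $\kappa$ and $\mathbb E\sigma_a^2(\hat m_1)$ are bounded. By passing to subsequences, we may assume they converge. Note that $\mathbb E\sigma_a^2(\tilde m_1)=\mathbb E\sigma_a^2(\hat m_1)+v$ for $a=1,2$.

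**Step 1: The law of $\hat\theta_h$.** We have
$$\sqrt n(\hat\theta_h-\theta_0)=W+\frac{\sqrt n}N\sum_k\sum_{j\in J_k}\hat m_k^\circ(X_j),\qquad W=\frac1{\sqrt n}\sum_k\sum_{j\in I_k}\{Y_j-\theta_0-\hat m_k^\circ(X_j)\}.$$
Fix $i\in I_1$, and let $f$ be as in Lemma S4. For $k\ge2$, put $U_k=\sum_{j\in I_k}H_{S_k\setminus i}(\cdot,Z_j)$, and let $\Gamma=f-\sum_{k\ge2}U_k$. By (S.1),
$$W=W_0+\Gamma(Z_i)/\sqrt n,$$
where $W_0$ and the functions $f$ and $\Gamma$ do not depend on $Z_i$. By Lemmas S1 and S4, $\mathbb E\|\Gamma\|^2\lesssim1$. The same lemmas show that $\langle f,\Gamma\rangle$ has vanishing variance and mean $\gamma=\mathbb E\sigma_1^2(\hat m_1)+\kappa$.

Let $\varphi(t)=\mathbb Ee^{\mathrm itW}$. By symmetry, $\varphi'(t)=\mathrm i\sqrt n\,\mathbb E\{f(Z_i)e^{\mathrm itW}\}$. Expand the exponential about $W_0$, and use that $f$ is bounded with $\int f\,dP=0$. Uniformly for bounded $t$,
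$$\varphi'(t)=-t\,\mathbb E\{\langle f,\Gamma\rangle e^{\mathrm itW_0}\}+O(n^{-1/2})=-t\gamma\varphi(t)+o(1).$$
Hence $\varphi(t)-e^{-\gamma t^2/2}\to0$.

Given the labeled data, the unlabeled term is a sum of independent centered variables of size $O(n^{-1/2})$. By Lemma S4, its conditional variance is $c_n\mathbb E\sigma_2^2(\hat m_1)+o_{\mathbb P}(1)$. It is therefore asymptotically Normal and asymptotically independent of $W$. The two variances sum to $\omega^2-\bar v+\kappa$, as claimed.

**Step 2: The noise of the draws.** We use two independent draws, as in Diaconis and Freedman (1984). With $\mu_k=(\tilde m_k-\hat m_k)^\circ$,
$$\sqrt n(\hat\theta-\hat\theta_h)=\sum_kT_k(\mu_k),\qquad T_k(\mu)=-\frac1{\sqrt n}\sum_{j\in I_k}\mu(X_j)+\frac{\sqrt n}N\sum_{j\in J_k}\mu(X_j).$$
Let $\mu_k'$ come from a second draw from $\Pi_{S_k}$. Given $S_k$ and both draws, the pair $(T_k(\mu_k),T_k(\mu_k'))$ is a sum of independent centered vectors of size $O(n^{-1/2})$. Its covariance is $(1+c_n)/K$ times the Gram matrix of $(\mu_k,\mu_k')$.

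By Lemma S4, $\|\mu_k\|^2=v+o_{\mathbb P}(1)$. By Lemma S3, $\mathbb E\langle\mu_k,\mu'_k\rangle^2\lesssim1/n$. So the two coordinates are asymptotically independent $\mathcal N(0,\bar v/K)$ variables. Expanding the square yields
$$\mathbb E\big|\mathbb E(e^{\mathrm itT_k(\mu_k)}\mid\mathcal D)-e^{-t^2\bar v/(2K)}\big|^2\to0.$$
The draws in different folds are independent given $\mathcal D$. Thus the conditional law of $\sqrt n(\hat\theta-\hat\theta_h)$ approaches $\mathcal N(0,\bar v)$ weakly, in probability. Together with Step 1, this proves (ii).

**Step 3: The posteriors.** The conditional law of large numbers and Lemma S4 give $V=\omega^2+o_{\mathbb P}(1)$. Replacing $V$ by $\omega^2$ in (1) changes either posterior by at most $\mathbb E\min(1,|\sqrt V/\omega-1|)\to0$ in expected TV distance. This proves (i) for $\Pi_\theta$.

After this replacement, the h-BDMI law of $\sqrt n(\theta-\hat\theta_h)$ is the conditional law from Step 2, convolved with $\mathcal N(0,\omega^2)$. Convolution with a nondegenerate Normal law turns weak convergence into pointwise convergence of densities. Scheffé's lemma completes (i).

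**Step 4: Coverage.** By (i) and (ii), the limiting coverage along our subsequence is $\mathbb P(\tau|\xi|\le z_{1-\alpha/2})$. Here $\tau^2$ is the limiting ratio of sampling variance to posterior variance, and $z_{1-\alpha/2}$ is the standard Normal quantile. For BDMI, $\tau^2=\lim(1+\kappa/\omega^2)$. For h-BDMI,
$$1-\tau^2=\lim\frac{2\bar v-\kappa}{\omega^2+\bar v}.$$
If $\varsigma\ge3B$, then $\chi\le(4/9)e^{4/9}<1$, so $v\le2\bar v-\kappa\le5v$ by Theorem 3.3. Both parts of the corollary follow. ∎

## S2 Proofs of the remaining results: Preliminary lemmas

### S2.1 Proof of Lemma S1

Conditional independence of the draws and symmetry give $\kappa=s\,\mathbb E\{\hat m_1^\circ(X_i)\hat m_2^\circ(X_j)\}$. By (S.1),
$$\hat m_1^\circ(X_i)=\Pi_{S_1\setminus j}m^\circ(X_i)+H'(Z_j,Z_i),\qquad \hat m_2^\circ(X_j)=\Pi_{S_2\setminus i}m^\circ(X_j)+H(Z_i,Z_j).$$
Condition on the other $n-2$ labeled points. Both terms of the first expression integrate to zero in $Z_i$, and both terms of the second integrate to zero in $Z_j$. Only the product of the two kernels survives. ∎

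### S2.2 Proof of Lemma S2

Under $\Pi$, the vector $w=(m(X_l))_l$ has density proportional to $\exp\{-\sum_l(w_l-Y_l)^2/(2\varsigma^2)\}$ with respect to a log-concave measure. The Brascamp–Lieb (1976) inequality, applied on the affine hull of the support, gives $\operatorname{Var}_\Pi\Psi(w)\le\varsigma^2\,\Pi|\nabla\Psi|^2$ for smooth $\Psi$.

In particular, $\Pi(\sum_la_lg_l)^2\le\varsigma^2L^2\sum_la_l^2$. Duality gives (S.3) for scalar $F$, and summing over an orthonormal basis gives the general case. On $[-B,B]$, the derivative of $h_l$ is at most $(2B/\varsigma^2)e^{2B^2/\varsigma^2}$ in absolute value, which yields the constant $\chi$.

Applying the variance inequality twice gives
$$\operatorname{Var}_\Pi\Big(\sum_{i\ne l}a_{il}h_ih_l\Big)\le\chi\sum_i\Pi\Big\{\sum_{l\ne i}(a_{il}+a_{li})h_l\Big\}^2\le4\chi^2\sum_{i\ne l}a_{il}^2.$$
By duality, $\sum_{i\ne l}\|\Pi(h_ih_l\mu)\|^2\lesssim1$. Put $c_{il}=\Pi(h_ih_l)$. Then $1+c_{il}$ is bounded away from zero, and $\sum_lc_{il}^2\lesssim1$ by (S.3). Deleting both $Z_i$ and $Z_l$ reweights $\Pi$ by $(1+h_i)(1+h_l)/(1+c_{il})$. Hence
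$$(\Pi_{S\setminus\{i,l\}}-\Pi_{S\setminus i}-\Pi_{S\setminus l}+\Pi_S)\,m^\circ=\frac{\Pi(h_ih_l\mu)-c_{il}(u_i+u_l)}{1+c_{il}}.$$
The squared norms of these second differences sum over $i\ne l$ to $O(1)$. By exchangeability, each has expectation $O(|S|^{-2})$. For a fresh point $Z$, the function $\delta_l(Z,\cdot)$ is, up to sign, such a second difference for the sample $S\cup Z$. Summing over $l$ proves the last claim. ∎

### S2.3 Proof of Lemma S3

Let $\Phi$ stand for $m$ or $e_m$. Let $k_l$ be the covariance kernel of $\Phi$ under $\Pi_{S\setminus l}$, with one argument set to $Z_l$. Then
$$k_l=\Pi(g_l\Phi),\qquad g_l=(1+h_l)\{\Phi(Z_l)-\Pi_{S\setminus l}\Phi(Z_l)\},$$
and the $g_l$ satisfy the conditions of Lemma S2 with $L\lesssim1$.

Take $a\in\{0,1\}$. Since $Z_l$ is independent of $S\setminus l$,
$$\mathbb E\{\langle k_l,\Sigma_l^ak_l\rangle\mid S\setminus l\}=\operatorname{tr}\Sigma_l^{a+2}.$$
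By (S.2), followed by (S.3) with $F=\Sigma^{a/2}\Phi$,
$$\sum_l\langle k_l,\Sigma_l^ak_l\rangle\lesssim\sum_l\|\Pi(g_l\,\Sigma^{a/2}\Phi)\|^2\lesssim\operatorname{tr}\Sigma^{a+1}.$$
By (S.2) and the min–max principle, $\operatorname{tr}\Sigma_l^{a+2}$ and $\operatorname{tr}\Sigma^{a+2}$ agree up to constant factors. Therefore
$$\begin{aligned}\mathbb E(\operatorname{tr}\Sigma^{a+2})^d&\le\frac{C_d}{|S|}\sum_l\mathbb E\big\{(\operatorname{tr}\Sigma_l^{a+2})^{d-1}\langle k_l,\Sigma_l^ak_l\rangle\big\}\\&\le\frac{C_d'}{|S|}\,\mathbb E\big\{(\operatorname{tr}\Sigma^{a+2})^{d-1}\operatorname{tr}\Sigma^{a+1}\big\}.\end{aligned}$$
Hölder's inequality gives $\mathbb E(\operatorname{tr}\Sigma^{a+2})^d\le(C_d'/|S|)^d\,\mathbb E(\operatorname{tr}\Sigma^{a+1})^d$. Since $\operatorname{tr}\Sigma\lesssim1$, taking $a=0$ and then $a=1$ proves the lemma. ∎

### S2.4 Proof of Lemma S4

Put $\lambda=n^{-0.66}$ and $\Lambda=n^{-0.49}$. By Lemma S3, the covariance operators of $m$ and $e_m$ under every $\Pi_{S_k}$ have operator norm at most $\lambda$ and Hilbert–Schmidt norm at most $\Lambda$, outside an event of probability $O(n^{-d})$ for every $d$. All variables below are bounded by a fixed power of $n$, so this event is negligible in every expectation.

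Each posterior below comes from some $\Pi_{S_k}$ by deleting at most two points. By (S.2), it obeys the same bounds up to constants. For each such posterior, on the good event, Cauchy–Schwarz gives, uniformly in $z$ and $l$,
$$\|H_S\|_{\rm op}\lesssim\lambda,\qquad\|H_S\|_{\rm HS}\lesssim\Lambda,\qquad\|H_S(z,\cdot)\|^2+\|H_S(\cdot,z)\|^2+\|u_l\|^2+\|t_l\|^2\lesssim\lambda.\tag{S.10}$$
The second bound uses $\|\Pi(\nu\otimes\mu)\|^2_{\rm HS}=(\Pi\otimes\Pi)(\langle\nu,\nu'\rangle\langle\mu,\mu'\rangle)$, where primes denote a second draw.

**Step 1: A Poincaré inequality in $L_2(P)$.** Lee and Vempala (2024) show that a log-concave law on a Euclidean space with covariance $\Sigma$ has Cheeger constant at least $c\|\Sigma\|_{\rm HS}^{-1/2}$, with $c$ universal. By Cheeger's inequality, it satisfies $\operatorname{Var}\Psi\le C\|\Sigma\|_{\rm HS}\,\mathbb E|\nabla\Psi|^2$ for locally Lipschitz $\Psi$.

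Finite-dimensional projections of $m$ in $L_2(P)$ are log-concave under $\Pi$. Indeed, by the law of large numbers they are limits of linear combinations of point evaluations. Let $\Psi$ be a function on $L_2(P)$ whose local Lipschitz constant is at most a continuous function $\ell(m)$ of at most linear growth. Applying the inequality to increasing projections and using dominated convergence gives
$$\operatorname{Var}_\Pi\Psi(m)\lesssim\Lambda\;\Pi\ell^2.\tag{S.11}$$

**Step 2: The quadratic functionals.** By (S.11), the posterior variances of $\sigma_1^2(m)$, $\sigma_2^2(m)$ and $\|\mu\|^2$ are $\lesssim\Lambda$. Deleting $Z_l$ changes $\Pi\sigma_a^2(m)$ by $\Pi\{h_l\sigma_a^2(m)\}$. So (S.3) and Efron–Stein give $\operatorname{Var}\{\Pi\sigma_a^2(m)\}\lesssim\Lambda$.

Next, $\sigma_a^2(\hat m_1)=\|g\|^2$, with $g=f$ or $g=\hat m_1^\circ$. Deleting $Z_l$ changes this by $\pm2\langle g,u_l\rangle+\|u_l\|^2$. By (S.3) and (S.10), the squares of these changes sum to $O(\lambda)$. Finally, $\Pi\|\mu\|^2=\Pi\sigma_2^2(m)-\sigma_2^2(\hat m_1)$. This proves all the variance claims except the one for $\langle f,U\rangle$.

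**Step 3: The variance of $\Xi$ is $o(n^{-2})$.** For any of our posteriors, direct calculation from (S.1) gives
$$\delta_l=\Pi\{h_l\,(\nu/q)\otimes\mu\}-(t_l/q)\otimes u_l-(t_l/q)H_{S\setminus l},\tag{S.12}$$
where $t_l/q$ acts as a multiplier in the first argument.

For a kernel $A$, put $\Psi_A(m)=\langle\nu/q,A\mu\rangle$, holding $q$ and $\Pi m^\circ$ fixed. The map $m\mapsto e_m$ is Lipschitz in $L_2(P)$. So $\Psi_A$ has local Lipschitz constant $\lesssim\|A\mu\|+\|A^*(\nu/q)\|$, whose mean square under $\Pi$ is $\lesssim\lambda\|A\|_{\rm HS}^2$. By (S.11),
$$\operatorname{Var}_\Pi\Psi_A\lesssim\Lambda\lambda\|A\|_{\rm HS}^2.$$
The inner product of $A$ with the first term of (S.12) is $\Pi(h_l\Psi_A)$. Taking the supremum over $\|A\|_{\rm HS}\le1$, and using (S.10) for the other terms, we obtain
$$\max_l\|\delta_l\|_{\rm HS}^2\lesssim\Lambda\lambda+\lambda^2\lesssim\Lambda\lambda.\tag{S.13}$$

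Now let $A$ be any data-dependent kernel with $\|A\|_{\rm HS}\lesssim\Lambda$ and $\sup_z\|A(z,\cdot)\|^2\lesssim\lambda$. Split $H_{S\setminus l}=H_S+\delta_l$ in (S.12). Put $\phi(z)=\langle A(z,\cdot),H_S(z,\cdot)\rangle/q(z)$, so that $\|\phi\|^2\lesssim\lambda\Lambda^2$. By (S.3) and (S.10), the four resulting contributions to $\sum_l\langle A,\delta_l\rangle_{\rm HS}^2$ satisfy
$$\sum_l\{\Pi(h_l\Psi_A)\}^2\lesssim\Lambda^3\lambda,\qquad\sum_l\langle t_l/q,Au_l\rangle^2\lesssim\lambda\,\Pi\|A\mu\|^2\lesssim\lambda^2\Lambda^2,$$
$$\sum_l\langle t_l,\phi\rangle^2\lesssim\lambda\|\phi\|^2\lesssim\lambda^2\Lambda^2,\qquad\sum_l\langle A,(t_l/q)\delta_l\rangle_{\rm HS}^2\lesssim\lambda^2\sum_l\|\delta_l\|_{\rm HS}^2.$$

Let $\delta_l$ and $\delta_l'$ be the changes in $H$ and $H'$ when $Z_l$ is deleted, set to zero if $Z_l$ is not in the relevant sample. The change in $\Xi$ is
$$\langle (H')^*,\delta_l\rangle_{\rm HS}+\langle H^*,\delta_l'\rangle_{\rm HS}+\langle(\delta_l')^*,\delta_l\rangle_{\rm HS}.$$
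By (S.10), the four bounds apply to $A=(H')^*$ and to $A=H^*$. For the last term, use (S.13). Efron–Stein and the last claim of Lemma S2 now give
$$\operatorname{Var}\Xi\lesssim\Lambda^3\lambda+\Lambda\lambda/n\lesssim n^{-2.13}.$$

**Step 4: The variable $\langle f,U\rangle$.** Given $S_2$, the functions $H(\cdot,Z_j)$, $j\in I_2$, are i.i.d. and centered. So $\mathbb E\|U\|^2=b\,\mathbb E\|H\|_{\rm HS}^2\lesssim1$ by (S.9).

Let $u_j$ refer to the sample $S_1$. Then $f_j:=f-u_j$ does not depend on $Z_j$, and
$$\langle f,U\rangle-\langle f_j,U-H(\cdot,Z_j)\rangle=\langle u_j,U\rangle+\langle f_j,H(\cdot,Z_j)\rangle.$$
By (S.3) with $F=\langle\mu,U\rangle$, we have $\sum_j\langle u_j,U\rangle^2\lesssim\lambda\|U\|^2$. Since $Z_j$ is independent of $(f_j,H)$, we also have $\mathbb E\langle f_j,H(\cdot,Z_j)\rangle^2\lesssim\mathbb E\|H\|_{\rm op}^2\lesssim\lambda^2$. Efron–Stein within fold $2$ gives
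$$\mathbb E\operatorname{Var}(\langle f,U\rangle\mid S_2)\lesssim\lambda+n\lambda^2\to0.$$

Finally, $\langle f_j,H(\cdot,Z_j)\rangle$ integrates to zero in $Z_j$, and $u_j=-H'(Z_j,\cdot)$. Therefore
$$\mathbb E(\langle f,U\rangle\mid S_2)=-b\,\mathbb E(\Xi\mid S_2).$$
This variable has mean $-b\,\mathbb E\Xi$, and its variance is at most $b^2\operatorname{Var}\Xi\to0$ by Step 3. The law of total variance completes the proof. ∎
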